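# Balancing Excess Risks with Fewer Reference Models: Query Complexity for Smooth Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the largest excess risk keeps noisy tasks from dominating multi-task learning. However, this objective contains the unknown optimal loss of every task, and the standard remedy is to train one reference model per task. We study how much of that work can be avoided. We consider $m$ smooth convex tasks in unrestricted dimension, where one query returns the exact losses and gradients of all tasks. The goal is a largest excess risk of at most $C\cdot\mathrm{OPT}+\epsilon$.

For $1\le C\le\sqrt m$ and $\epsilon\le c_0/C^2$, with $c_0$ an absolute constant, we prove that the randomized query complexity is $\tilde\Theta(m/(C\sqrt\epsilon))$. This is the cost of training $m/C$ single-task models. In the same range, the deterministic complexity is $\Theta(m/\sqrt{C\epsilon})$, so randomization can save a polynomial factor even though all gradients are observed. Our algorithm detects under-trained tasks by how their losses respond to random changes of the task weights.

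If the tasks share a minimizer and $\epsilon\le c_0m^{-4/3}$, the algorithm uses $\tilde O(m^{3/8}/\sqrt\epsilon)$ queries, while deterministic methods need $\Omega(\sqrt{m/\epsilon})$. Our randomized lower bound in this case is $\Omega(m^{1/3}/\sqrt\epsilon)$, which leaves a gap.

## 1. Introduction

Multi-task learning (MTL) fits one model to several tasks, and many methods give more weight to tasks with larger losses. A large loss, however, may only reflect label noise. He et al. (2024) therefore propose ExcessMTL, which targets the largest *excess* risk, the gap between a task's loss and its best attainable value. Agarwal and Zhang (2022) study the same objective under distribution shift.

The difficulty is that the best attainable losses are unknown. ExcessMTL estimates the gaps from gradients of the shared model, but its convergence proof assumes unbiased access to the true gaps. Zhang et al. (2024) obtain a guarantee by training $m$ auxiliary models. This leaves a basic question: *how much work does it take to find out which tasks are far from convergence?*

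In this work, we study this question for smooth convex tasks with exact gradients. If the optimal losses were known, $O(1/\sqrt\epsilon)$ queries would suffice, as for a single task. Call this cost one *run*. The table gives the number of runs needed for approximation factor $C$ when they are unknown. It holds for $\epsilon\le c_0m^{-4/3}$, and its last column is up to logarithmic factors in $m/\epsilon$.

| Approximation factor | Deterministic | Randomized |
|---|---|---|
| $C=1$ | $m$ | $m$ |
| $1\le C\le\sqrt m$ | $m/\sqrt C$ | $m/C$ |
| $C=\infty$ (shared minimizer) | $m^{1/2}$ | between $m^{1/3}$ and $m^{3/8}$ |

Thus no estimator of excess risks can solve the problem to additive accuracy much more cheaply than $m$ reference models. Once an approximation factor is allowed, a randomized method can examine about $C$ tasks per run, for $C\le\sqrt m$. A deterministic method can examine only about $\sqrt C$.

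At a high level, our algorithm repeats three steps: i) find a center at which a typical task is well trained, ii) fine-tune briefly from it with extra weight on random groups of tasks, iii) discard the tasks whose losses respond little to their own weight. The main point is that a task with large excess risk is likely to respond long before fine-tuning has removed that excess risk.

## 2. Preliminaries

### 2.1 Excess Risks

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. An *instance* consists of convex, $1$-smooth losses $\ell_1,\dots,\ell_m:\mathbb R^d\to\mathbb R$, each attaining its global minimum $\ell_i^*$ in $\mathbb B$. Define

$$\mathcal E_i=\ell_i-\ell_i^*,\qquad \mathrm{OPT}=\min_{\theta\in\mathbb B}\max_{i\in[m]}\mathcal E_i(\theta),$$

and let $\theta^\circ\in\mathbb B$ attain this minimum. If the model class contains the Bayes predictor of task $i$, then $\ell_i^*$ is its Bayes risk. For smoothness $L$ and radius $R$, replace $\epsilon$ by $\epsilon/(LR^2)$ throughout.

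### 2.2 Query Complexity

A *query* at $\theta$ returns $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$ for all $i$. Queries and outputs lie in $3\mathbb B$. Memory and other computation are unrestricted.

**Definition 2.1 (Approximate solution).** For $C\in[1,\infty]$, a point $\theta$ is a *$(C,\epsilon)$-solution* if $\max_i\mathcal E_i(\theta)\le C\cdot\mathrm{OPT}+\epsilon$. We set $\infty\cdot0=0$, so $C=\infty$ imposes a requirement only when the tasks share a minimizer in $\mathbb B$.

**Definition 2.2 (Complexity).** $\mathsf D(m,C,\epsilon)$ is the least number of queries with which a deterministic algorithm finds a $(C,\epsilon)$-solution of every instance, in every dimension. $\mathsf R(m,C,\epsilon)$ is the same quantity for randomized algorithms that succeed with probability at least $2/3$ on each instance.

We use two guarantees for accelerated gradient methods (Nesterov, 2004, Sections 2.2–2.3). Both methods query in $3\mathbb B$ and output a point of $\mathbb B$.

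- **(F1)** A maximum of convex $L$-smooth functions can be minimized over $\mathbb B$ to accuracy $\epsilon\le L$ with $O(\sqrt{L/\epsilon})$ queries.
- **(F2)** For convex $L$-smooth $f$, the minimizer of $f+\frac\mu2\|\cdot-c\|^2$ over $\mathbb B$ can be found within distance $\zeta\le1$ with $O\big(\sqrt{1+L/\mu}\,\log\frac{2+L/\mu}{\zeta}\big)$ queries.

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2m/\epsilon)$, and $c_0>0$ is a sufficiently small absolute constant.

## 3. Balancing Excess Risks with Random Weights

Section 3.1 reduces the problem to finding reference values, and Section 3.2 gives the algorithm. Section 3.3 compares it with existing approaches, and Section 3.4 states the results.

### 3.1 Motivations and Objectives

Let the *reference value* $\hat\ell_i$ be the smallest value of $\ell_i$ observed so far, starting from $\ell_i(0)$.

**Lemma 3.1 (Reference values).** *If*

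$$\hat\ell_i-\ell_i^*\le(C-1)\mathrm{OPT}+\epsilon/2\quad\text{for all }i,\tag{1}$$

*then $O(1/\sqrt\epsilon)$ further queries give a $(C,\epsilon)$-solution.*

*Proof.* Fix the reference values. The function $\max_i(\ell_i-\hat\ell_i)$ is at most $\mathrm{OPT}$ at $\theta^\circ$. Minimize it to accuracy $\epsilon/2$ by (F1), and add (1). ∎

One way to obtain (1) is to split the tasks into groups of size about $C$ and minimize each group's total loss. That sum is $O(C)$-smooth, so a group costs about $\sqrt C$ runs. Our objective is to examine a group in about one run. We do so with a strong regularizer, which shortens training but prevents the model from reaching a distant minimizer.

### 3.2 Algorithm

The algorithm has parameters $\lambda\in[1,m^{3/4}]$ and $\eta\in(0,1]$. Set

$$b=\min\{\lambda,\sqrt m\},\quad n=\lceil m/b\rceil+1,\quad \mu=\lambda\eta,\quad \zeta=\eta/(4\lambda),\quad K=10^6.$$

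**Group fine-tuning.** Let $A$ be the set of tasks still under examination, and let $F=|A|^{-1}\sum_{j\in A}\mathcal E_j$. For $S\subseteq A$ and a center $c$, define

$$G_S=\sum_{j\in S}\mathcal E_j+bF,\qquad W_S(c)=\min_{x\in\mathbb B}\Big\{G_S(x)+\frac\mu2\|x-c\|^2\Big\}.\tag{2}$$

The minimizer $x_S(c)$ does not depend on the unknown constants $\ell_j^*$. A *solve* computes it within distance $\zeta$ by (F2).

**Center selection.** With a poor center, the regularizer can stop an under-trained task from improving. We therefore choose $c$ by accelerated stochastic descent on $\mathbb E_SW_S+\lambda F$, where $S$ is a random group. Lemma A.2 gives this procedure.

**Response test.** Each task compares its loss after fine-tuning on its own group with its loss after fine-tuning on another group.

> **Algorithm 1: Screen$(\lambda,\eta)$**
>
> Set $A=[m]$. Repeat for $\lceil\log_{20}(20m)\rceil$ rounds, or until $A$ is empty:
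>
> 1. Run $J=\Theta(\log 2m)$ independent trials. In each trial:
>    - Compute a center $c$ by Lemma A.2.
>    - Give each task in $A$ an independent uniform label in $\mathbb Z_n$. Let $S_r$ be the group with label $r$.
>    - For each $r$, solve for $\hat x_r\approx x_{S_r}(c)$, query it, and update the reference values.
>    - Give task $i\in S_r$ a vote if $\ell_i(\hat x_{r+1})-\ell_i(\hat x_r)\ge K\eta/\lambda$.
> 2. Remove from $A$ every task with fewer than $J/5$ votes in this round.

The full method runs Algorithm 1 on a dyadic grid of values of $\eta$ and then applies Lemma 3.1. It does not need to know $\mathrm{OPT}$. We have not optimized the constants.

### 3.3 Conceptual Comparison

**ExcessMTL** (He et al., 2024) scores a task by an approximation of $g^\top H^{-1}g$, where $g$ and $H$ are its gradient and Hessian. Our test is a finite-difference version of this idea. Suppose the losses are quadratic and the constraint in (2) is inactive. Then adding task $i$ to a group lowers its loss by between $\frac12g^\top H^{-1}g$ and $g^\top H^{-1}g$, where $H$ is now the Hessian of the enlarged group objective. With exact gradients, ExcessMTL is deterministic, so Theorem 3.5 applies to it.

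**Reference models.** Zhang et al. (2024) train one auxiliary model per task. For large $m$, they suggest a single shared reference, as in DoReMi (Xie et al., 2023), which changes the objective. Our results quantify what a smaller budget can guarantee for the original objective.

**Equal and random weights** are strong empirical baselines (Kurin et al., 2022; Lin et al., 2022). When the tasks share a minimizer, accelerated descent with equal weights takes $O(\sqrt{m/\epsilon})$ queries. Algorithm 1 uses random weights as measurements, which improves the exponent of $m$ at high accuracy.

### 3.4 Theoretical Analysis

We first bound the cost of the algorithm.

**Theorem 3.2 (Randomized Upper Bound).** *For all $m\ge1$, $C\in[1,\infty]$ and $\epsilon\in(0,1]$,*

$$\mathsf R(m,C,\epsilon)=\tilde O\left(\frac1{\sqrt\epsilon}\Big(\frac mC+\frac{m^{3/4}}{\sqrt C}+m^{3/8}\Big)+\sqrt m\right).$$

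The proof is in Appendix A. The next result applies to all algorithms, whether or not they work by weighting tasks.

**Theorem 3.3 (Randomized Lower Bound).** *Let $C'=\min\{C,m^{2/3}\}$. If $\epsilon\le c_0/C'^2$, then*

$$\mathsf R(m,C,\epsilon)=\Omega\Big(\frac m{C'\sqrt\epsilon}\Big).$$

The proof is in Appendix B. The obstacle is that smoothness lets one query make progress on many tasks at once. We construct instances on which about $C'$ tasks can advance per query, while each must advance about $1/\sqrt\epsilon$ times.

For $C\le\sqrt m$, the first term in Theorem 3.2 dominates, and the bounds meet.

**Corollary 3.4 (Optimal Trade-off).** *If $1\le C\le\sqrt m$ and $\epsilon\le c_0/C^2$, then*

$$\mathsf R(m,C,\epsilon)=\tilde\Theta\Big(\frac m{C\sqrt\epsilon}\Big).$$

Deterministic algorithms have a different trade-off.

**Theorem 3.5 (Deterministic Complexity).** *If $\epsilon\le c_0/\min\{C,m\}$, then*

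$$\mathsf D(m,C,\epsilon)=\Theta\Big(\frac m{\sqrt{\epsilon\min\{C,m\}}}\Big).$$

The proof is in Appendix C. For example, take $\epsilon=m^{-2}$ with $m$ large. Up to logarithms, randomization saves a factor $m^{1/4}$ at $C=\sqrt m$, and at least $m^{1/8}$ at $C=\infty$.

## 4. Related Work

**Minimax excess risk.** Agarwal and Zhang (2022) give statistical guarantees for this objective. Zhang et al. (2024) give a stochastic algorithm for Lipschitz convex losses that updates $m$ auxiliary models in every iteration. Hanashiro et al. (2026) show that competing with unknown Bayes errors increases the sample complexity of multi-distribution classification. We study the optimization cost, which remains when losses are observed exactly.

**Aligned objectives.** Efroni et al. (2025) study objectives with a shared minimizer. The closest optimization result is that of Kretzu et al. (2025). Given the optimal losses, they bound the largest gap at rates independent of $m$, also under approximate alignment. They prove an $m$-dependent lower bound for equal weights with Polyak steps. Our bounds concern unknown optimal losses, allow conflicting tasks, and cover all algorithms.

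**Oracle complexity.** Woodworth and Srebro (2016) separate deterministic and randomized methods for finite sums, and Carmon et al. (2021) study finite maxima. Their oracles return one component per query, whereas ours returns all components. Our lower bounds build on resisting oracles (Nemirovski and Yudin, 1983), smoothed maxima with offsets (Guzmán and Nemirovski, 2015), and hidden random directions (Woodworth and Srebro, 2016).

**Algorithmic ingredients.** Removing a constant fraction of the tasks per round follows collaborative learning (Blum et al., 2017). Comparing models trained on random subsets resembles the influence estimator of Feldman and Zhang (2020). Center selection uses accelerated stochastic approximation (Lan, 2012), with noise controlled by the objective value as in Woodworth and Srebro (2021).

## 5. Conclusion

For smooth convex tasks with exact gradients, $C\le\sqrt m$ and $\epsilon\le c_0/C^2$, a factor-$C$ approximation of the min-max excess risk costs $m/C$ runs up to logarithms. Without randomization it costs $m/\sqrt C$ runs. We have not determined the randomized complexity for $C>\sqrt m$. In particular, for a shared minimizer at high accuracy, the exponent of $m$ lies between $1/3$ and $3/8$. The results are worst-case and high-dimensional, and the upper bounds do not cover stochastic gradients or non-convex models.

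## A. Proof for the Randomized Upper Bound

Fix a nonempty set $A$ of tasks. A *random group* contains each task of $A$ independently with probability $1/n$. Let $\Psi=\mathbb E_SW_S$.

Each $W_S$ is the Moreau envelope of $G_S\ge0$ restricted to $\mathbb B$. It is therefore nonnegative, convex and $\mu$-smooth on $\mathbb R^d$, with $\nabla W_S(c)=\mu(c-x_S(c))$. Since $|A|/n\le b$, definition (2) gives, for $c\in\mathbb B$,

$$\|\nabla W_S(c)\|^2\le2\mu W_S(c),\qquad bF(x_S(c))\le W_S(c),\qquad \Psi(c)\le\mathbb E_SG_S(c)\le2bF(c).\tag{3}$$

On $\mathbb B$, each $\ell_i$ is $2$-Lipschitz. Also $\mathcal E_i(0)\le1/2$.

Writing $x=x_S(c)$, define

$$Z_S(c)=\mu\langle c-x,\,x-\theta^\circ\rangle+G_S(\theta^\circ)-G_S(x).$$

This quantity bounds how strongly the group objective resists a move toward $\theta^\circ$.

**Lemma A.1 (Response).** *We have $Z_S(c)\ge0$. For $i\in A\setminus S$ and $\tau\in[0,1]$,*

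$$\ell_i(x_S(c))-\ell_i(x_{S\cup\{i\}}(c))\ge\tau\big(\mathcal E_i(x_S(c))-\mathrm{OPT}-Z_S(c)\big)-2\mu\tau^2.$$

*Proof.* Put $H=G_S+\frac\mu2\|\cdot-c\|^2$, $x'=x_{S\cup\{i\}}(c)$ and $y=x+\tau(\theta^\circ-x)$. By convexity of $G_S$ and $\|\theta^\circ-x\|\le2$,

$$0\le H(y)-H(x)\le\tau Z_S(c)+2\mu\tau^2.$$

Dividing by $\tau$ and letting $\tau\to0$ proves $Z_S(c)\ge0$.

Next, $\ell_i(x')+H(x')\le\ell_i(y)+H(y)$ and $H(x')\ge H(x)$. Hence $\ell_i(x')\le\ell_i(y)+\tau Z_S(c)+2\mu\tau^2$. Finally, convexity gives $\ell_i(y)\le\ell_i(x)-\tau(\mathcal E_i(x)-\mathrm{OPT})$. ∎

**Lemma A.2 (Center).** *There is a procedure that outputs a random $c\in\mathbb B$ using $N=\lceil\sqrt{\lambda/\eta}\rceil$ queries and, in expectation, at most $80b$ solves on random groups. If $\lambda\,\mathrm{OPT}\le\eta$, then for an independent random group $S$,*

$$\mathbb EF(c)\le1280\,\eta/\lambda,\qquad \mathbb EZ_S(c)\le98\,\eta.$$

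*Proof.* The function $U=\Psi+\lambda F$ is nonnegative, convex and $2\lambda$-smooth on $\mathbb R^d$. By (3), $U(\theta^\circ)\le3\eta$. Set

$$a_t=\frac t{8\lambda},\qquad \sigma_t=\sum_{s\le t}a_s=\frac{t(t+1)}{16\lambda},\qquad q=\frac{20N\eta b}\lambda.$$

Then $a_t^2/\sigma_t\le1/(4\lambda)$, $\sigma_N\le3/(8\eta)$ and $qN\le80b$.

**Procedure.** Start from $y_0=z_0=0$. For $t=1,\dots,N$, let

$$c_t=\frac{\sigma_{t-1}y_{t-1}+a_tz_{t-1}}{\sigma_t},\qquad z_t=\Pi_{\mathbb B}(z_{t-1}-a_t\hat g_t),\qquad y_t=\frac{\sigma_{t-1}y_{t-1}+a_tz_t}{\sigma_t}.$$

To form $\hat g_t$, draw a Poisson$(q)$ number of independent random groups and put

$$g_t=\lambda\nabla F(c_t)+\frac1q\sum_{S\text{ drawn}}\mu\big(c_t-x_S(c_t)\big).$$

The vector $\hat g_t$ is the same expression with each $x_S(c_t)$ replaced by the result of a solve. Output $c=c_t$ for a uniform $t\in\{\lceil N/2\rceil,\dots,N\}$.

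**Noise.** We have $\mathbb E\|\hat g_t-g_t\|\le\mu\zeta$. Given the past, $\xi_t=g_t-\nabla U(c_t)$ has mean zero. The variance formula for a compound Poisson sum and (3) give

$$\mathbb E\big[\|\xi_t\|^2\mid\text{past}\big]=\frac{\mathbb E_S\|\nabla W_S(c_t)\|^2}q\le\frac{4\mu bF(c_t)}q\le\frac{4\eta b\,U(c_t)}q.\tag{4}$$

**Descent inequality.** Let $\Delta_t=z_t-z_{t-1}$ and

$$D_t=U(\theta^\circ)-U(c_t)-\langle\nabla U(c_t),\theta^\circ-c_t\rangle\ge0.$$

Smoothness at $c_t$, convexity, and $y_t-c_t=a_t\Delta_t/\sigma_t$ give

$$\sigma_tU(y_t)\le\sigma_{t-1}U(y_{t-1})+a_t\big(U(\theta^\circ)-D_t\big)+a_t\langle\nabla U(c_t),z_t-\theta^\circ\rangle+\tfrac14\|\Delta_t\|^2.$$

Write $\nabla U(c_t)=\hat g_t-\xi_t+(g_t-\hat g_t)$. The projection inequality, Young's inequality and Cauchy–Schwarz give, respectively,

$$
\begin{aligned}
a_t\langle\hat g_t,z_t-\theta^\circ\rangle&\le\tfrac12\|z_{t-1}-\theta^\circ\|^2-\tfrac12\|z_t-\theta^\circ\|^2-\tfrac12\|\Delta_t\|^2,\\
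-a_t\langle\xi_t,z_t-\theta^\circ\rangle&\le-a_t\langle\xi_t,z_{t-1}-\theta^\circ\rangle+a_t^2\|\xi_t\|^2+\tfrac14\|\Delta_t\|^2,\\
a_t\langle g_t-\hat g_t,z_t-\theta^\circ\rangle&\le2a_t\|g_t-\hat g_t\|.
\end{aligned}
$$

Sum these and take expectations. Since $\sigma_NU(\theta^\circ)\le9/8$ and $2\sigma_N\mu\zeta\le3/16$,

$$\sigma_t\mathbb EU(y_t)+\sum_{s\le t}a_s\mathbb ED_s\le2+\sum_{s\le t}a_s^2\,\mathbb E\|\xi_s\|^2.\tag{5}$$

**Induction.** We claim that $\mathbb EU(c_t)\le20/\sigma_t$ and that the right side of (5) is at most $3$.

The first bound holds at $t=1$, because $U(0)\le3\lambda/2$. If it holds up to time $t$, then (4) bounds the last sum in (5) by

$$\frac{80\eta b}q\sum_{s\le t}\frac{a_s^2}{\sigma_s}\le\frac{20N\eta b}{\lambda q}=1.$$

This proves the second bound at time $t$, so $\mathbb EU(y_t)\le3/\sigma_t\le9/\sigma_{t+1}$. A nonnegative $2\lambda$-smooth function satisfies $U(x)\le2U(y)+2\lambda\|x-y\|^2$. As $\|c_{t+1}-y_t\|\le2a_{t+1}/\sigma_{t+1}$, we obtain $\mathbb EU(c_{t+1})\le(18+2)/\sigma_{t+1}$. This completes the induction.

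**Output.** There are at least $N/2$ possible output indices, and each has $\sigma_t\ge1/(64\eta)$ and $a_t\ge N/(16\lambda)$. Hence $\mathbb EU(c)\le1280\eta$, which proves the first assertion. By (5), the output index also satisfies $\mathbb ED_t\le96\eta$.

For the second assertion, the definitions give

$$Z_S(c)\le\langle\nabla W_S(c),c-\theta^\circ\rangle-W_S(c)+G_S(\theta^\circ).$$

Average over $S$. Using $\Psi(\theta^\circ)\ge0$, convexity of $F$, and $\mathbb E_SG_S(\theta^\circ)\le2\eta$, we get $\mathbb E_SZ_S(c_t)\le D_t+2\eta$. ∎

**Lemma A.3 (One trial).** *Suppose $\lambda\,\mathrm{OPT}\le\eta$. In one trial of Algorithm 1:*

1. *The expected fraction of $A$ that receives a vote is at most $1/100$.*
2. *For each $i\in A$, with probability at least $2/5$, task $i$ receives a vote or some $\hat x_r$ has $\mathcal E_i(\hat x_r)\le3K\eta$.*

*Proof.* Fix $i$, let $r$ be its label, and put $S=S_r\setminus\{i\}$ and $S'=S_{r+1}$. The pair $(S,S')$ is exchangeable and independent of $c$. Each of the two sets is distributed as a random group conditioned on omitting $i$. That event has probability at least $1/2$, so the conditioning at most doubles the expectation of a nonnegative quantity.

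A solve changes any loss by at most $2\zeta=\eta/(2\lambda)$ relative to the exact minimizer. Below we omit the argument $c$.

A vote for $i$ implies $\mathcal E_i(x_{S'})\ge(K-1)\eta/\lambda$. By (3) and Lemma A.2, the average over $i\in A$ of $\mathbb E\,\mathcal E_i(x_{S'})$ is at most

$$2\,\mathbb E\Psi(c)/b\le4\,\mathbb EF(c)\le5120\,\eta/\lambda.$$

Markov's inequality proves part 1.

By exchangeability, $\ell_i(x_{S'})\ge\ell_i(x_S)$ with probability at least $1/2$. By Markov's inequality, $Z_S\le1960\eta$ with probability at least $9/10$. Both hold with probability at least $2/5$, and then there are two cases.

- If $\mathcal E_i(x_S)<2K\eta$, Lemma A.1 with $\tau=0$ gives $\mathcal E_i(x_{S_r})<2K\eta$. Hence $\mathcal E_i(\hat x_r)\le3K\eta$.
- Otherwise, Lemma A.1 with $\tau=1/\lambda$ gives
$$\ell_i(x_{S'})-\ell_i(x_{S_r})\ge(2K-1-1960-2)\eta/\lambda\ge(K+1)\eta/\lambda,$$
so $i$ receives a vote. ∎

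**Proof of Theorem 3.2.**

**Correctness of one call.** Suppose $\lambda\,\mathrm{OPT}\le\eta$. Given the set $A$ at the start of a round, its trials are independent. By Hoeffding's inequality, the event in Lemma A.3(2) occurs for a given task in at least $J/5$ trials, except with probability $e^{-2J/25}$.

Choose $J=O(\log2m)$ so that a union bound over tasks and rounds gives failure probability at most $1/20$. Outside this event, every removed task has $\hat\ell_i-\ell_i^*\le3K\eta$.

By Lemma A.3(1) and Markov's inequality, each round reduces the expected size of $A$ by a factor of at least $20$. So $A$ is empty at the end, except with probability $1/20$.

**Cost of one call.** The function $G_S$ is $(|S|+b)$-smooth, and every group used has expected size at most $b$. By (F2) and Jensen's inequality, the expected number of queries is

$$\tilde O\Big(\sqrt{\lambda/\eta}+\big(b+m/b\big)\big(1+\sqrt{b/(\lambda\eta)}\big)\Big).\tag{6}$$

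Stop the call if it exceeds ten times this bound. When $\lambda\,\mathrm{OPT}\le\eta$, all reference errors are then at most $3K\eta$ with probability at least $4/5$.

**Parameters.** If $C<6K+1$, minimize each task separately, using $O(m/\sqrt\epsilon)$ queries. Otherwise take

$$\lambda=\min\{(C-1)/(6K),\,m^{3/4}\},$$

and call Algorithm 1 with $\eta=2^{-s}$ for $0\le s\le\lceil\log_2(6K/\epsilon)\rceil$. No call can worsen a reference value.

If $\lambda\,\mathrm{OPT}>1$, then (1) already holds for $\hat\ell_i=\ell_i(0)$. Otherwise some grid value satisfies

$$\lambda\,\mathrm{OPT}\le\eta\le\max\{2\lambda\,\mathrm{OPT},\,\epsilon/(6K)\}.$$

That call gives (1) with probability at least $4/5$, and Lemma 3.1 produces the solution.

It remains to sum (6) over the grid. For $\lambda\le\sqrt m$, the sum is $\tilde O(m/(\lambda\sqrt\epsilon))$. For $\lambda>\sqrt m$, it is

$$\tilde O\big((\sqrt\lambda+m^{3/4}/\sqrt\lambda)/\sqrt\epsilon+\sqrt m\big).$$

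Substituting $\lambda$ proves the theorem. ∎

## B. Proof for the Randomized Lower Bound

The parameters in Appendices B and C are independent of those of the algorithm. We first give two lemmas used in both lower bounds.

**Lemma B.1 (Smoothing).** *Let $P$ be a maximum of finitely many affine pieces whose gradients have norm at most $G$. Its envelope*

$$\Phi(x)=\min_p\big\{P(p)+\tfrac12\|x-p\|^2\big\}$$

*is convex, $1$-smooth and $G$-Lipschitz, and $P-G^2/2\le\Phi\le P$. The minimizer $p$ is characterized by $x-p\in\partial P(p)$, and $\nabla\Phi(x)=x-p$. Deleting pieces whose value at $x$ is below $P(x)-2G^2$ changes neither $\Phi(x)$ nor $\nabla\Phi(x)$.*

*Proof.* All but the last statement are standard properties of Moreau envelopes. A deleted piece is never maximal within distance $G$ of $x$. The minimizer lies within that distance both before and after the deletion. ∎

The hard instances have the following form. Let $0<\gamma\le\delta$ and $h\ge0$, and let $\Phi$ be convex, $1$-smooth and $3\delta$-Lipschitz. Write $y_1,\dots,y_m$ for the first $m$ coordinates of $y$, and $e_1,\dots,e_m$ for the corresponding basis vectors. Define

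$$u_j(y)=\Phi(y)-\gamma y_j+h,\qquad 
\psi(u)=\begin{cases}0&u\le0,\\ u^2/(2\delta^2)&0\le u\le\delta^2,\\ u-\delta^2/2&u\ge\delta^2.\end{cases}$$

Call task $j$ *plain* if $\ell_j=\psi(u_j)/20$. In $I_i$, every task is plain except task $i$, whose loss has a lower floor:

$$\ell_i=\big(\psi(u_i+\gamma/4)-\gamma/4\big)/20.$$

**Lemma B.2 (Hidden task).** *Let $\gamma=200\epsilon$, and suppose that:*

- *(a) for each $j\ne i$, some point of $\mathbb B$ has $u_j\le0$;*
- *(b) some point of $\mathbb B$ has $u_i\le-\gamma/4$ and $u_j\le\gamma/(10C)$ for all $j\ne i$.*

*Then $I_i$ is an instance. If $u_i(x)\ge\delta^2$, the answer at $x$ is the same as if all tasks were plain, and $x$ is not a $(C,\epsilon)$-solution.*

*Proof.* The function $\psi$ is convex and nondecreasing. Its derivative is at most $1$ and is $\delta^{-2}$-Lipschitz. Since $\|\nabla u_j\|\le4\delta$, every loss is convex and $\frac{17}{20}$-smooth. By (a) and (b), every loss attains its minimum in $\mathbb B$, and $C\cdot\mathrm{OPT}\le\gamma/200=\epsilon$.

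On $[\delta^2,\infty)$, the function $\psi$ is affine with slope one. So at $x$, the two formulas for $\ell_i$ have the same value and gradient, and $\mathcal E_i(x)\ge\gamma/80>2\epsilon$. ∎

**Proof of Theorem 3.3.** Set

$$\gamma=200\epsilon,\qquad b=\big\lceil\min\{10C,4m^{2/3}\}\big\rceil,\qquad k=\Big\lfloor\frac1{b\sqrt{350\gamma}}\Big\rfloor,\qquad T=\Big\lfloor\frac{km}{40}\Big\rfloor,$$

$$\delta=5\gamma\sqrt k,\qquad s=7\delta^2,\qquad h=kbs=175k^2b\gamma^2\le\frac\gamma{2b}.$$

For small $c_0$, we have $k\ge40$ and $T=\Omega(m/(C'\sqrt\epsilon))$. Consider an algorithm with fewer than $T$ queries, and regard its output as query $T$. We first treat the case $b\ge10C$.

**Construction.** Each task $j$ has a ladder of *rungs* $(j,r)$, for $r=1,\dots,kb$. Each rung is *present* independently with probability $1/b$. It also has a unit vector $w_{j,r}$, with independent uniform entries $\pm d_0^{-1/2}$ on its own block of $d_0$ coordinates. The blocks avoid the first $m$ coordinates. Define

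$$M(y)=\frac\gamma b\max_{S\subseteq[m],\,|S|\le b}\ \sum_{j\in S}y_j,$$

$$P(y)=\max\Big\{M(y),\ \max_{(j,r)\text{ present}}\big(\gamma y_j-\delta\langle w_{j,r},y\rangle-rs\big)\Big\}.$$

Let $\Phi$ be the envelope of $P$. Lemma B.1 applies with $G^2=2\delta^2$. Choose $i$ uniformly and independently, and use $I_i$.

**Validity.** Let

$$y^{(j)}=e_j+\frac\gamma\delta\sum_{r:\,(j,r)\text{ present}}w_{j,r}.$$

For $a\ge0$, we have $\Phi(ay^{(j)})\le P(ay^{(j)})=a\gamma/b$.

Since $\|y^{(j)}\|^2\le1+b/25$ and $b\ge4$, the point $y^{(j)}/b$ lies in $\mathbb B$. There $u_j\le\gamma/b^2-\gamma/b+h\le0$, which gives (a).

With probability at least $24/25$, task $i$ has at most $25k$ present rungs, and then $\|y^{(i)}\|^2\le2$. At $y^{(i)}/2$,

$$u_j\le\gamma/b\quad(j\ne i),\qquad u_i\le\gamma/b-\gamma/2\le-\gamma/4.\tag{7}$$

This gives (b).

**An ideal oracle.** We define an oracle that does not depend on $i$. It *inspects* rungs, thereby learning their presence and their vectors. At a query $x$, give rung $(j,r)$ the nominal value $\gamma x_j-rs$, and proceed as follows.

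1. Inspect the uninspected rungs in decreasing order of nominal value, with ties broken in a fixed order, until a present one is found. Let $v$ be its nominal value, or $-\infty$ if none is found.
2. Put $\tau=\max\{v,M(x)\}$. Inspect every remaining rung whose nominal value exceeds $\tau-s$.
3. Answer as if all tasks were plain and $P$ consisted only of $M$ and the present rungs inspected so far.

Step 1 inspects at most $b$ rungs in conditional expectation.

A rung inspected in step 2 has nominal value in $(\tau-s,\tau]$, so each task contributes at most one. A contributing task has $\gamma x_j>M(x)$, since $r\ge1$. Fewer than $b$ tasks satisfy this inequality: otherwise $b$ of them would form a set violating the definition of $M$. So step 2 inspects fewer than $b$ rungs.

Thus at most $2bT$ rungs are inspected in expectation. The ideal run is independent of $i$, so all $kb$ rungs of task $i$ are inspected with probability at most $2bT/(kbm)\le1/20$.

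Given the past of the ideal run, the uninspected vectors keep their original distribution. Each such vector $w$ therefore satisfies $\mathbb E\langle w,x\rangle^2\le9/d_0$ at the next query $x$. Take $d_0$ large. By Chebyshev's inequality and a union bound, with probability at least $19/20$,

$$|\langle w,x\rangle|\le\delta\quad\text{for every query }x\text{ and every }w\text{ uninspected before it}.\tag{8}$$

**Coupling.** Suppose $I_i$ is valid, (8) holds, and task $i$ retains an uninspected rung. At each query, $P(x)\ge\tau-\delta^2$. A rung that remains uninspected has actual value at most

$$\tau-s+\delta^2\le P(x)-5\delta^2.$$

By Lemma B.1, omitting these rungs changes neither $\Phi(x)$ nor $\nabla\Phi(x)$.

The uninspected rung of task $i$ shows that $\tau\ge\gamma x_i-h+s$. Therefore

$$u_i(x)\ge P(x)-\delta^2-\gamma x_i+h\ge s-2\delta^2\ge\delta^2.$$

By Lemma B.2 and induction on the queries, the real run on $I_i$ equals the ideal run, and its output is not a solution.

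These events hold together with probability at least $1-\frac1{25}-\frac1{20}-\frac1{20}>\frac12$. Hence the algorithm fails with probability greater than $1/3$ on some fixed valid instance.

**The case $b<10C$.** Now $b\ge4m^{2/3}$. We add a term that gives the tasks a shared minimizer. Take further random sign unit vectors $v_1,\dots,v_T$ on new blocks, and put $\delta'=8\gamma\sqrt T/b\le\delta$. Let $H$ be the envelope of

$$\max_{t\le T}\big(7\delta'^2(T-t+1)-\delta'\langle v_t,y\rangle\big).$$

Replace $\Phi$ by $\Phi+H$. The two terms use disjoint coordinates, so their sum is $1$-smooth and $3\delta$-Lipschitz.

The point $z=\sum_tv_t/(4\sqrt T)$ has norm $1/4$, and

$$H(z)\le\frac{448\gamma^2T^2}{b^2}-\frac{2\gamma}b\le-\frac\gamma b.$$

The last step uses $T\le km/40$, $m^2\le b^3$ and $k^2b^2\gamma\le1/350$. When $\|y^{(i)}\|^2\le2$, the point $y^{(i)}/2+z$ lies in $\mathbb B$. By (7), it has $u_j\le0$ for $j\ne i$ and $u_i\le-\gamma/4$. So (a) and (b) hold for every $C$.

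At query $t$, let the ideal oracle use only the first $t$ pieces of $H$. For large $d_0$, we may add to (8) the condition $|\langle v_{t'},x\rangle|\le\delta'$ for all $t'\ge t$. Then piece $t$ is at least $6\delta'^2$ and exceeds every later piece by at least $5\delta'^2$. By Lemma B.1, the ideal oracle computes $H(x)$ and $\nabla H(x)$ correctly, and $H(x)\ge0$. The coupling argument now applies unchanged. ∎

## C. Proof for the Deterministic Complexity

**Upper bound.** If $C<2$, minimize each task separately. Otherwise split the tasks into $\lceil m/b\rceil$ groups of size at most $b=\lfloor\min\{C-1,m\}\rfloor$. Minimize each group's total loss to accuracy $\epsilon/2$, using $O(\sqrt{b/\epsilon})$ queries. At the resulting point, the group's excess risks sum to at most $b\,\mathrm{OPT}+\epsilon/2$. This gives (1), and Lemma 3.1 applies.

**Lower bound.** Set

$$\gamma=200\epsilon,\quad k=\Big\lfloor\frac1{\sqrt{200\gamma\min\{C,m\}}}\Big\rfloor,\quad T=km,\quad\delta=2\gamma\sqrt k,\quad h=5k\delta^2\le\frac\gamma{10\min\{C,m\}}.$$

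For small $c_0$, we have $k\ge1$. Consider a deterministic algorithm with fewer than $T$ queries, and regard its output as query $T$. We work in dimension $m+2T$ and build a maximum $P$ of affine pieces as the queries arrive. Its envelope will be $\Phi$. We answer as if all tasks were plain.

Maintain offsets $o_j$ and charges $\chi_j$, all initially zero. Task $j$ is *open* while $\chi_j\le3k$.

**Answering a query.** At query $x^t$, let $P_{t-1}$ be the maximum of the existing pieces, with $P_0=-\infty$. On $\mathbb R^d\times\mathbb R^m$, define

$$Q(y,z)=\max\Big\{P_{t-1}(y),\ \max_{j\text{ open}}(\gamma y_j-\delta z_j-o_j)\Big\}.$$

Let $(p,q)$ minimize $Q(y,z)+\frac12\|y-x^t\|^2+\frac12\|z\|^2$, and put $V_t=Q(p,q)$. Optimality gives

$$x^t-p=(1-\beta)g+\beta\gamma\pi,\qquad q=\beta\delta\pi,$$

for some $\beta\in[0,1]$. Here $g$ is a convex combination of gradients of old pieces that attain $V_t$. The probability vector $\pi$, placed in the first $m$ coordinates, is supported on open tasks whose terms attain $V_t$. A term with coefficient zero is omitted.

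If $\beta=0$, put $p^t=p$ and change nothing.

Otherwise, choose a unit vector $w_t$ orthogonal to $e_1,\dots,e_m$, to $x^1,\dots,x^t$, and to all earlier $w$'s. Then $w_t\perp p$. Write $\pi^t=\pi$, and use the current offsets to add the piece

$$A_t(y)=\gamma\langle\pi,y\rangle-\delta\|\pi\|\langle w_t,y\rangle-\langle\pi,o\rangle.$$

Then set

$$p^t=p+\beta\delta\|\pi\|w_t,\qquad o_j\leftarrow o_j+\beta\delta^2\pi_j,\qquad \chi_j\leftarrow \chi_j+\pi_j^2/\|\pi\|^2.$$

In both cases, answer using

$$\Phi(x^t)=V_t+\tfrac12\|x^t-p^t\|^2,\qquad\nabla\Phi(x^t)=x^t-p^t.\tag{9}$$

The total charge never exceeds $T=km$. So fewer than $m/3$ tasks ever close, and the construction is well defined. Also $\chi_j\le3k+1\le4k$ throughout.

**Consistency.** We check that (9) is correct for the final $P$. Old pieces have the same values at $p^t$ as at $p$. If a piece was added, then, with the offsets before the update,

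$$A_t(p^t)=\sum_j\pi_j(\gamma p_j-\delta q_j-o_j)=V_t,\qquad x^t-p^t=(1-\beta)g+\beta\nabla A_t.$$

With the offsets after the update, every task that was open at query $t$ satisfies

$$\gamma p^t_j-o_j\le V_t.\tag{10}$$

Offsets only increase, closed tasks stay closed, and later vectors $w$ are orthogonal to $p^t$. So (10) shows that every later piece is at most $V_t$ at $p^t$. Hence $P(p^t)=V_t$ and $x^t-p^t\in\partial P(p^t)$. Lemma B.1 gives (9).

**Choosing the hidden task.** The final offsets sum to at most $T\delta^2$, so fewer than $m/3$ of them exceed $3k\delta^2$. Choose a task $i$ that is always open and has final offset $o_i\le3k\delta^2$.

Coordinate $i$ of every piece's gradient lies in $[0,\gamma]$, so $x^t_i-p^t_i\le\gamma$. By (9) and (10), every query satisfies

$$u_i(x^t)\ge h-3k\delta^2-\gamma^2\ge\delta^2.\tag{11}$$

**Validity.** All pieces have gradient norm at most $2\delta$. With sums taken over the steps that added a piece, let

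$$y^{(j)}=e_j+\frac\gamma\delta\sum_t\frac{\pi^t_j}{\|\pi^t\|}\,w_t.$$

Then $\|y^{(j)}\|^2=1+\chi_j/(4k)\le2$, and every piece is nonpositive at $y^{(j)}/2$. At that point, $u_j\le h-\gamma/2\le-\gamma/4$, and $u_{j'}\le h$ for all $j'\ne j$. This proves condition (a) of Lemma B.2. It also proves (b) when $C\le m$.

When $C>m$, use instead $y^{(i)}/2+z$, where

$$z=\frac h\delta\sum_t\frac{w_t}{\|\pi^t\|},\qquad\|z\|^2\le\frac{h^2Tm}{\delta^2}=100(mk^2\gamma)^2\le\frac1{400}.$$

This point lies in $\mathbb B$. Adding $z$ lowers every piece by $h$, so there $u_j\le0$ for all $j\ne i$ and $u_i\le-\gamma/2$. Thus (b) holds again.

By (11) and Lemma B.2, all answers are those of the instance $I_i$, and the output is not a $(C,\epsilon)$-solution. Therefore

$$\mathsf D(m,C,\epsilon)\ge km=\Omega\Big(\frac m{\sqrt{\epsilon\min\{C,m\}}}\Big).\qquad∎$$
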